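# A Sharp $k^{-1/2}$ Data Rate Barrier for the Signal-Comparison Estimation Algorithm With Polynomial Step-Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The signal-comparison (SC) algorithm of Ke, Lu, Zhao and Zhang estimates a parameter over a sensor network at an average data rate of order $k^{-\nu}$, with no prior bound on the parameter. Its convergence theorem requires $\nu\le 1/2$. This paper shows that the restriction cannot be removed when the step-sizes are polynomial and their exponents and the trigger parameters are common to the network. Let $\nu>0$, and let the fusion step-size be of order $k^{-\gamma}$ with $\gamma>0$. On any connected graph with at least two sensors, the algorithm converges almost surely for all bounded, cooperatively exciting measurement matrices if and only if $1/2\le\gamma\le1-\nu$. For $\gamma<1/2$ and $\nu+\gamma\le1$, an example with noise-free observations and convergent measurement matrices is constructed in which the network rectifies its own dithering noise. With probability arbitrarily close to one, every error grows like $(\ln k)^{3/2}$ and the data rate does not decay. In contrast, every $\nu\in(0,1)$ is attainable when the rows of the measurement matrices take finitely many directions.

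## 1. Introduction

Sensors that cannot identify a parameter alone must exchange messages, and much work has gone into reducing this exchange. Kar et al. [4] analyze consensus+innovations estimation with infinite-level dithered quantizers. Xie and Li [14] and Sayin and Kozat [11] obtain mean square stability at finite data rates. He et al. [3] obtain convergence with real-valued messages whose frequency decays to zero.

Ke et al. [5] achieve convergence with a vanishing data rate. In their SC algorithm, a sensor sends one bit only when a dithered coordinate of its estimate exceeds a threshold proportional to $\nu\ln k$ in absolute value. The average data rate is $O(k^{-\nu})$, and no compact set containing the parameter has to be known. The fusion step-sizes must satisfy $\sum_k\alpha_k^2<\infty$ and $\sum_k\alpha_kk^{-\nu}=\infty$. This forces $\nu\le1/2$, and $\nu<1/2$ for polynomial step-sizes. The later variant in [6] also assumes square summability.

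The restriction looks like an artifact of the proof. While the estimates are bounded, the quantization noise has variance $O(k^{-\nu})$. The weaker condition $\sum_k\alpha_k^2k^{-\nu}<\infty$ should therefore suffice, and it allows every $\nu<1$. Indeed, Wang et al. [12] use the same trigger with $\alpha_k\asymp k^{-(1-\nu)}$, for binary measurements and lossy links, and do not need $\nu\le1/2$. However, they project the estimates onto a known compact set. This leaves open whether the unprojected algorithm of [5] can pass $1/2$.

This paper answers the question under the observation model of [5]. The fusion and innovation step-sizes are of order $k^{-\gamma}$ and $k^{-\kappa}$. The numbers $\nu,\gamma>0$, $\kappa\in(1/2,1]$ and the dither scale are common to the network, while the connected graph and the positive gains are arbitrary. The contributions are as follows.

1. The algorithm converges for every admissible problem if and only if $1/2\le\gamma\le1-\nu$. Hence the lowest data rate at which convergence can be guaranteed is exactly of order $k^{-1/2}$ (Theorem 6.2).
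2. For $\gamma<1/2$ and $\nu+\gamma\le1$, there is a problem of dimension at most six on which, with probability arbitrarily close to one, the errors grow like $(\ln k)^{3/2}$ and every link is used at least half of the time (Theorem 5.1). For $\kappa=1$, no faster growth is possible (Theorem 4.3).
3. For $(1-\nu)/2<\gamma\le1-\nu$, almost every trajectory either converges at a polynomial rate or escapes faster than $\ln k$. Escape is impossible if the rows of the measurement matrices take finitely many directions. For such matrices, every $\nu\in(0,1)$ is attainable without projection (Theorems 4.1–4.4).

The barrier concerns this algorithm and is not a bound on all protocols. In particular, a slowly expanding truncation in the spirit of Chen [2] removes it (Theorem 4.4).

The example is modelled on thermal ratchets [9], and its analysis uses averaging by occupation measures [7]. The local rate analysis follows the usual lines of [5, 12]. The bound for finitely many directions uses a form of the boundedness theorem for successive projections due to Aharoni, Duchet and Wajnryb [1] and Meshulam [8].

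Section 2 states the problem and Section 3 recalls the algorithm. Sections 4 and 5 prove the convergence and divergence results. Section 6 derives the limit on the communication cost, and Section 7 concludes.

### Notation

$\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $\operatorname{col}\{\cdot\}$ stacks vectors, and $\otimes$ is the Kronecker product. $v^{(l)}$ is the $l$-th entry of $v$. Put $\ell_k=\ln k$ and $x^-=\max\{-x,0\}$. The relation $a_k\asymp b_k$ means $a_k=O(b_k)$ and $b_k=O(a_k)$. The letters $c,C$ denote positive constants that may change from line to line.

## 2. Problem formulation

### 2.1. Graph preliminaries

The sensors $1,\dots,N$, with $N\ge2$, are the vertices of a connected undirected graph with edge set $\mathcal E$. The neighbor set of sensor $i$ is $\mathcal N_i$. Each edge has a gain $\alpha_{ij}=\alpha_{ji}>0$, which absorbs the adjacency weight. $\mathcal L$ is the Laplacian with these weights, and $\bar\alpha=\max_i\sum_{j\in\mathcal N_i}\alpha_{ij}$.

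### 2.2. Problem statement

Sensor $i$ observes $y_{i,k}=H_{i,k}\theta+w_{i,k}$, where $\theta\in\mathbb R^n$ is unknown and the matrices $H_{i,k}$ are deterministic.

**Assumption 2.1.** $\sup_{i,k}\|H_{i,k}\|<\infty$, and there are an integer $p\ge1$ and $\delta>0$ such that
$$\frac1p\sum_{t=k}^{k+p-1}\sum_{i=1}^NH_{i,t}^\top H_{i,t}\ge\delta I_n\quad\text{for all }k.$$

**Assumption 2.2.** The vectors $\operatorname{col}\{w_{1,k},\dots,w_{N,k}\}$ form a martingale difference sequence whose conditional second moments are almost surely bounded in $k$.

An *admissible problem* consists of $n$, $\theta$, deterministic initial estimates, and matrices and noises satisfying these assumptions. They are the assumptions of [5], except that no moment above the second is required.

**Definition 2.3.** The average data rate $B_{ij}(k)$ is the number of bits sent from sensor $i$ to its neighbor $j$ up to time $k$, divided by $k$.

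The goal is to determine how fast $B_{ij}(k)$ can decay if the algorithm must converge almost surely for every admissible problem.

## 3. The SC algorithm

### 3.1. The algorithm of [5]

Fix $\nu,\gamma,b>0$, $\kappa\in(1/2,1]$ and gains $\beta_i>0$. Let $\varphi_k$ run cyclically through the standard basis of $\mathbb R^n$. The dithers $d_{i,k}$ are i.i.d. with density $\frac12e^{-|x|}$ and distribution function $F$, and are independent of the whole noise sequence.

**Algorithm 3.1.** At time $k$, sensor $i$ computes
$$x_{i,k}=\varphi_k^\top\hat\theta_{i,k-1},\qquad s_{i,k}=\operatorname{sign}(x_{i,k}+bd_{i,k})\,\mathbb 1\{|x_{i,k}+bd_{i,k}|>\nu b\ell_k\}.$$
It sends the bit $s_{i,k}$ to its neighbors if $s_{i,k}\neq0$, and is silent otherwise. It then updates
$$\hat\theta_{i,k}=\hat\theta_{i,k-1}+\chi_{i,k}\varphi_k+\frac{\beta_i}{k^\kappa}H_{i,k}^\top(y_{i,k}-H_{i,k}\hat\theta_{i,k-1}),$$
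where the *fusion term* is
$$\chi_{i,k}=k^{-\gamma}\sum_{j\in\mathcal N_i}\alpha_{ij}\big(s_{j,k}-G_k(x_{i,k})\big),\qquad G_k(x)=F\Big(\frac xb-\nu\ell_k\Big)-F\Big(-\frac xb-\nu\ell_k\Big).$$

Dividing $\theta$, $\hat\theta_{i,k}$, $w_{i,k}$ and $\alpha_{ij}$ by $b$ reduces everything to $b=1$, which is assumed below.

The bound in Assumption 2.2 may also be taken deterministic. Replacing the noise by zero whenever its conditional second moment exceeds a large constant changes the trajectory only with arbitrarily small probability.

### 3.2. Basic properties

**Lemma 3.2.** Let $s=\operatorname{sign}(x+d)\mathbb 1\{|x+d|>\nu\ell_k\}$, where $d$ has distribution $F$. Then $\mathbb Es=G_k(x)$, the function $G_k$ is odd, and $g_k=G_k'$ satisfies:

a) $\frac12e^{-||x|-\nu\ell_k|}\le g_k(x)\le\min\{1,k^{-\nu}e^{|x|}\}$, and $g_k(x)\le e^{|x-x'|}g_k(x')$;

b) $\frac12g_k(x)\le\operatorname{Var}s\le2g_k(x)$;

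c) $1-G_k(x)\le k^\nu e^{-x}$;

d) $\mathbb P(s\ne0)=g_k(x)=k^{-\nu}\cosh x$ if $|x|\le\nu\ell_k$.

*Proof.* One has $g_k(x)=\frac12e^{-|x-\nu\ell_k|}+\frac12e^{-|x+\nu\ell_k|}$, and a) and d) follow by direct computation. The variable $s+1$ is a sum of indicators of two nested events. Their variances are the values of $F(u)(1-F(u))\in[\frac14e^{-|u|},\frac12e^{-|u|}]$ at $u=x\pm\nu\ell_k$, which gives b). Finally, $1-G_k(x)\le2F(\nu\ell_k-x)$ and $F(u)\le\frac12e^u$ give c). ∎

Since $|s_{j,k}|\le1$, the fusion term obeys the pathwise bound
$$-\bar\alpha k^{-\gamma}\big(1-G_k(-x_{i,k})\big)\le\chi_{i,k}\le\bar\alpha k^{-\gamma}\big(1-G_k(x_{i,k})\big).\tag{3.1}$$

Let $\tilde\Theta_k=\operatorname{col}\{\hat\theta_{i,k}-\theta\}$ and $V_k=\|\tilde\Theta_k\|^2$. Let $\mathbb E_{k-1}$ denote expectation given all noises and dithers up to time $k-1$. Then
$$\tilde\Theta_k=(I-A_k)\tilde\Theta_{k-1}+\xi_k+\omega_k,\qquad A_k=k^{-\kappa}\mathbb H_k+L_k\otimes\varphi_k\varphi_k^\top.\tag{3.2}$$
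Here $\mathbb H_k=\operatorname{diag}\{\beta_iH_{i,k}^\top H_{i,k}\}$. The matrix $L_k$ is the Laplacian whose weight on the edge $\{i,j\}$ is $\alpha_{ij}k^{-\gamma}$ times the mean of $g_k$ between $x_{i,k}$ and $x_{j,k}$. The martingale differences $\xi_k$ and $\omega_k$ have blocks
$$\xi_{i,k}=k^{-\gamma}\varphi_k\sum_{j\in\mathcal N_i}\alpha_{ij}\big(s_{j,k}-G_k(x_{j,k})\big),\qquad\omega_{i,k}=\beta_ik^{-\kappa}H_{i,k}^\top w_{i,k}.$$

Define the noise level and the dissipation by
$$\Xi_k=k^{-2\gamma}\sum_jg_k(x_{j,k}),\qquad D_k=k^{-\gamma}\sum_{\{i,j\}\in\mathcal E}\alpha_{ij}(x_{i,k}-x_{j,k})\big(G_k(x_{i,k})-G_k(x_{j,k})\big).$$
Since $0\le A_k\le C(k^{-\kappa}+k^{-\gamma})I$, for all large $k$ one has
$$\|(I-A_k)\tilde\Theta_{k-1}\|^2\le V_{k-1}-D_k,\qquad\mathbb E_{k-1}\|\xi_k\|^2\le C\,\Xi_k,\qquad\mathbb E_{k-1}\|\omega_k\|^2\le Ck^{-2\kappa}.\tag{3.3}$$

## 4. Convergence analysis

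Except in Theorem 4.3, this section assumes
$$\frac{1-\nu}2<\gamma\le1-\nu,\tag{4.1}$$
and puts $\sigma=\nu+2\gamma-1>0$. All problems are admissible.

### 4.1. Convergence rate of bounded trajectories

Put $M_k=\mathbb H_k+\mathcal L\otimes\varphi_k\varphi_k^\top$ and
$$a=\inf_k\lambda_{\min}\Big(\frac1{np}\sum_{t=k+1}^{k+np}M_t\Big).$$
These averages have the form $\operatorname{diag}\{P_i\}+\frac1n\mathcal L\otimes I_n$, with $0\le P_i\le CI_n$ and $\sum_iP_i/\beta_i\ge\delta I_n$. Such matrices form a compact family of positive definite matrices, so $a>0$. Multiplying all gains by a constant multiplies $a$ by the same constant.

**Theorem 4.1.** Assume (4.1). Let $\tau>0$, and let $0<\mu\le\min\{\sigma,2\kappa-1\}$ with $\mu<a/2$. Almost surely on the event $\{\sup_kV_k<\infty\}$,
$$\|\tilde\Theta_k\|=O\Big(\sqrt{(\ln k)^{1+\tau}/k^{\mu}}\Big).\tag{4.2}$$

*Proof.* Fix $R>0$ and then a large $k'$. If $k>k'$ and $V_{k-1}\le R$, Lemma 3.2 d) gives $A_k\ge M_k/k$ and $\Xi_k\le Ck^{-1-\sigma}$.

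Start from $Z_{k'}=\tilde\Theta_{k'}\mathbb 1\{V_{k'}\le R\}$ and let $Z_k$ follow (3.2), with $(A_k,\xi_k)$ replaced by $(M_k/k,0)$ whenever $V_{k-1}>R$. Then $Z_k=\tilde\Theta_k$ on $\{\sup_kV_k\le R\}$, and
$$\mathbb E_{k-1}\|Z_k\|^2\le\|Z_{k-1}\|^2-\tfrac1kZ_{k-1}^\top M_kZ_{k-1}+Ck^{-1-\mu}.\tag{4.3}$$

Let $u_k=\mathbb E\|Z_k\|^2$. For $k<t\le k+np$,
$$\mathbb E\|Z_{t-1}-Z_k\|^2\le o(1)u_k+Ck^{-1-\mu},\qquad Z_{t-1}^\top M_tZ_{t-1}\ge\tfrac12Z_k^\top M_tZ_k-C\|Z_{t-1}-Z_k\|^2.$$
Summing (4.3) over these $t$ gives
$$u_{k+np}\le\Big(1-\frac{np\,(a/2-o(1))}k\Big)u_k+Ck^{-1-\mu}.$$
Since $\mu<a/2$, induction and (4.3) yield $u_k=O(k^{-\mu})$.

By (4.3), $\|Z_k\|^2+C\sum_{t>k}t^{-1-\mu}$ is a nonnegative supermartingale. Hence
$$\mathbb P\Big(\sup_{k\ge2^m}\|Z_k\|^2>m^{1+\tau}2^{-m\mu}\Big)\le Cm^{-1-\tau}.$$
Apply the Borel–Cantelli lemma and let $R\to\infty$. ∎

### 4.2. Global convergence

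**Theorem 4.2.** Assume (4.1). Almost surely, either $\sup_kV_k<\infty$ or $\|\tilde\Theta_k\|/\ln k\to\infty$.

*Proof.* Throughout, $k$ exceeds a large deterministic constant. Split the terms of $\Xi_k$ into three groups.

- The sensors with $|x_{j,k}|\le\sigma\ell_k/2$ contribute at most $Nk^{-1-\sigma/2}$.
- If $j$ has a neighbor $i$ with $|x_{i,k}-x_{j,k}|\ge1$, then $|G_k(x_{i,k})-G_k(x_{j,k})|\ge g_k(x_{j,k})/e$ by Lemma 3.2 a). These sensors contribute at most $Ck^{-\gamma}D_k$.
- Let $\Xi_k'$ be the contribution of the remaining sensors.

By (3.3),
$$2\,\mathbb E_{k-1}\|\xi_k\|^2\le C_1\Xi_k'+\tfrac12D_k+Ck^{-1-\sigma/2}.\tag{4.4}$$

Suppose first that $\|\tilde\Theta_{k-1}\|\le\ell_k^2$. Put $\bar\Theta=(I-A_k)\tilde\Theta_{k-1}$, so that $\|\bar\Theta-\tilde\Theta_{k-1}\|\le1$. One has
$$\bar\Theta^\top\xi_k=k^{-\gamma}\sum_j\big(s_{j,k}-G_k(x_{j,k})\big)\sum_{i\in\mathcal N_j}\alpha_{ij}\varphi_k^\top\bar\Theta_i.$$
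For $j$ in the third group, $\varphi_k^\top\bar\Theta_i=x_{j,k}+O(1)$ for every $i\in\mathcal N_j$. The inner sum then has absolute value at least $c\ell_k$. Conditional independence and Lemma 3.2 b) give
$$\mathbb E_{k-1}(\bar\Theta^\top\xi_k)^2\ge c_1\ell_k^2\,\Xi_k'.\tag{4.5}$$

Set $\rho_k=\frac{2c_1}{3C_1}\ell_k^2$ and $u=(2\bar\Theta^\top\xi_k+\|\xi_k\|^2)/\rho_k$. Then $|u|\le1$, so $e^{-u}\ge1-u+u^2/3$. Also $\rho_k^2u^2\ge2(\bar\Theta^\top\xi_k)^2-\|\xi_k\|^4$. By (4.4) and (4.5),
$$\mathbb E_{k-1}e^{-u}\ge1-\frac{2\,\mathbb E_{k-1}\|\xi_k\|^2}{\rho_k}+\frac{2\,\mathbb E_{k-1}(\bar\Theta^\top\xi_k)^2}{3\rho_k^2}\ge1-\frac{D_k}{2\rho_k}-Ck^{-1-\sigma/2}.$$
Now $\|\bar\Theta\|^2\le V_{k-1}-D_k$ and $D_k\le\rho_k$, while $e^y(1-y/2)\ge1$ on $[0,1]$. Therefore
$$\mathbb E_{k-1}e^{-\|\bar\Theta+\xi_k\|^2/\rho_k}\ge e^{-V_{k-1}/\rho_k}-Ck^{-1-\sigma/2}.$$
This also holds when $\|\tilde\Theta_{k-1}\|>\ell_k^2$, because the right side is then negative.

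Put $\Psi_k=e^{-V_k/\rho_k}$. Apply Jensen's inequality to $\omega_k$, conditionally on the past and the current dithers. This gives
$$\mathbb E_{k-1}\Psi_k\ge e^{-V_{k-1}/\rho_k}-C(k^{-1-\sigma/2}+k^{-2\kappa}).$$
Moreover,
$$e^{-V_{k-1}/\rho_k}\ge\Psi_{k-1}+\Psi_{k-1}|\ln\Psi_{k-1}|\,\big(1-\ell_{k-1}^2/\ell_k^2\big).$$
Apply Lemma A.1 a) to $1-\Psi_k$. Since $\sum_k(1-\ell_{k-1}^2/\ell_k^2)=\infty$, the sequence $\Psi_k$ converges to $0$ or $1$.

The limit $0$ means $\|\tilde\Theta_k\|/\ell_k\to\infty$. The limit $1$ means $\|\tilde\Theta_k\|=o(\ell_k)$. In the latter case all sensors eventually belong to the first group, so $\sum_k\Xi_k<\infty$. Then $V_k$ is bounded by (3.3) and Lemma A.1 a). ∎

Say that the measurement matrices have *finitely many directions* if all their rows lie on finitely many lines through the origin. This covers constant matrices, periodic matrices and every problem with $n=1$.

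**Theorem 4.3.** For any $\nu,\gamma>0$, almost surely $V_k=O\big(\ell_k^2\sum_{t\le k}t^{-\kappa}\big)$. In particular, $\|\tilde\Theta_k\|=O((\ln k)^{3/2})$ if $\kappa=1$. If the matrices have finitely many directions, then $\|\tilde\Theta_k\|=O(\ln k)$ almost surely.

*Proof.* Call $\chi_{i,k}$ *outward* if $\chi_{i,k}x_{i,k}>0$ and $|x_{i,k}|>(\nu+2)\ell_k$. By (3.1) and Lemma 3.2 c), outward terms are $O(k^{-2})$. Let $\Delta_k\in\mathbb R^{Nn}$ be the sum of all outward increments and all $\omega_t$ up to time $k$. It is almost surely bounded.

Put $Y_k=\tilde\Theta_k-\Delta_k$. Fix a sample path and a horizon $k'$, and set
$$R=(\nu+2)\ell_{k'}+\|\theta\|+\sup_k\|\Delta_k\|+1.$$
For $k\le k'$, the difference $Y_k-Y_{k-1}$ consists of $-k^{-\kappa}\mathbb H_k(Y_{k-1}+\Delta_{k-1})$ and the remaining fusion terms. If such a term $\chi$ is positive, the coordinate $y$ of $Y_{k-1}$ on which it acts is at most $R-1$. Hence $\chi=t(R-y)$ with $0\le t\le|\chi|$. Likewise, a negative term equals $t(-R-y)$ with $0\le t\le|\chi|$.

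Let $\Pi$ be the projection onto $[-R,R]^{Nn}$, and let $\mathrm d(\cdot)$ be the distance to this cube. Let $Y'$ and $Y''$ be obtained from $Y=Y_{k-1}$ by adding twice the remaining fusion terms and twice the innovation term, respectively. For large $k$, $\mathrm d(Y')\le\mathrm d(Y)$. With $P=2k^{-\kappa}\mathbb H_k\le I$,
$$Y''-\Pi Y=(I-P)(Y-\Pi Y)-P(\Pi Y+\Delta_{k-1}).$$
Convexity of the square in an eigenbasis of $P$ gives $\mathrm d(Y'')^2\le\mathrm d(Y)^2+Ck^{-\kappa}R^2$. Since $Y_k=(Y'+Y'')/2$, the same bound holds for $\mathrm d(Y_k)^2$. Summing up to $k'$ proves the first assertion.

With finitely many directions, each row of $H_{i,k}$ and each remaining fusion term contributes an increment $t(o-h^\top Y)h$. Here $h$ belongs to a fixed finite set of unit vectors, $|o|\le R$ and $t\ge0$. For large $k$ the weights $t$ sum to at most one. Thus $Y_k$ is a convex combination of $Y$ and its projections onto the hyperplanes $\{h^\top y=o\}$.

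For the function $\Lambda$ of Lemma A.2, the sequence $\Lambda(Y_k/R)$ is therefore nonincreasing from a fixed time up to $k'$. Hence $\|Y_{k'}\|=O(R)$. ∎

**Theorem 4.4.** Assume (4.1). Then (4.2) holds almost surely in each of the following cases:

i) $\gamma\ge1/2$;

ii) the measurement matrices have finitely many directions;

iii) the algorithm is modified by projecting each $\hat\theta_{i,k}$ onto the ball of radius $\sqrt{\ln k}$ about the origin.

*Proof.* In case i), (3.3) gives $\mathbb E_{k-1}V_k\le V_{k-1}+C/k$. By Lemma A.1 a), $V_k/\ell_k^{3/2}$ is bounded. In case ii), $V_k/\ell_k^2$ is bounded by Theorem 4.3. In both cases, Theorems 4.2 and 4.1 give the result.

In case iii), $\Xi_k\le Ck^{-1-\sigma/2}$. Once the ball contains $\theta$, the projection does not increase the error, so $V_k$ is bounded by Lemma A.1 a). On $\{\sup_kV_k\le R\}$ the projection is inactive after a deterministic time, and the proof of Theorem 4.1 applies unchanged. ∎

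## 5. Divergence analysis

This section shows that the escape allowed by Theorem 4.2 does occur as soon as $\gamma<1/2$.

**Theorem 5.1.** Suppose $\gamma<1/2$ and $\nu+\gamma\le1$. Let $n=4$ if $\kappa=1$, and $n=6$ if $\kappa<1$. For every $\varepsilon>0$ there is an admissible problem with $\theta=0$, $w_{i,k}=0$, $p=1$ and convergent matrices $H_{i,k}$ such that, with probability at least $1-\varepsilon$,
$$\|\hat\theta_{i,k}-\theta\|\asymp(\ln k)^{3/2}\quad\text{and}\quad\liminf_{k\to\infty}B_{ij}(k)\ge\tfrac12\qquad\text{for all }i\text{ and }j\in\mathcal N_i.$$

The mechanism is easiest to see with the estimates measured in units of $\ln k$. A coordinate within $1-2\gamma$ of $\nu$ receives too much dithering noise to stay there. The innovations pull the first coordinate toward $\nu$, so it keeps jumping across this interval. Sensor 1 passes these fluctuations to its second coordinate, which is centered near the level
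$$W=\nu+1-\gamma.$$
Fusion equalizes neighbors only below $W$. The other sensors therefore follow the downward fluctuations but not the upward ones. The resulting bias drives a steady flow, which pushes the remaining coordinates to infinity.

Subsections 5.1–5.3 treat $\kappa=1$, and Subsection 5.4 treats $\kappa<1$.

### 5.1. Construction

Note that $W\ge2\nu$ and $W>1/2$. Let $K=1/20$, and let $\eta\in(0,1/20]$ be the constant fixed in Lemma 5.4. For sensor 1 and for the sensors $i\ge2$, put
$$Q_1=\begin{pmatrix}1+K^2&K\\K&1\end{pmatrix},\qquad q_1=\binom{\nu}{W+\eta},\qquad e_1=\frac15\binom34,$$
$$Q_i=\begin{pmatrix}1&0\\0&\eta^2\end{pmatrix},\qquad q_i=\binom{\nu}{W},\qquad e_i=\frac15\binom43.$$

Let $k_m=\lceil\exp(m^2)\rceil$, and let $k_*=k_{m_0}$ for a large $m_0$. Put $\lambda_k=\eta^{-2}\ell_k^{-1/2}$ for $k\ge k_*$, and $\lambda_k=0$ for $k<k_*$.

Write a vector of $\mathbb R^4$ as $\operatorname{col}\{v,z\}$, with a *working part* $v\in\mathbb R^2$ and a *storage part* $z\in\mathbb R^2$. For sensor $i$, put $r=e_i^\top z$ and $z^\perp=z-re_i$. Define $H_{i,k}$ as the positive semidefinite matrix with
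$$\beta_i\|H_{i,k}\operatorname{col}\{v,z\}\|^2=(v-\lambda_krq_i)^\top Q_i(v-\lambda_krq_i)+\|z^\perp\|^2.\tag{5.1}$$
These matrices converge. At $\lambda_k=0$ the sum of the forms is positive definite, because $e_1$ and $e_2$ are not parallel. Hence Assumption 2.1 holds with $p=1$ when $m_0$ is large. The initial estimates are
$$v_{i,0}=0,\qquad z_{i,0}=\eta^{-2}\ell_{k_*}^{3/2}e_i.$$

Call $k$ a *working time* or a *storage time* according to the coordinate selected by $\varphi_k$. Until the end of Subsection 5.3, consider the *modified process* in which every $s_{j,k}$ is replaced by $1$ at storage times. For $k\ge k_*$, define
$$X_{i,k}=\frac{v_{i,k-1}}{\ell_k},\qquad T_{i,k}=\frac{\lambda_kr_{i,k-1}}{\ell_k},\qquad f_i(X,T)=Q_i(T_iq_i-X_i),$$
and write $f_{i,k}=f_i(X_k,T_k)$. Let $\chi^v_{i,k}$ be the working part of $\chi_{i,k}\varphi_k$. By (5.1),
$$v_{i,k}=v_{i,k-1}+\frac{\ell_k}kf_{i,k}+\chi^v_{i,k}.\tag{5.2}$$

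With $\bar T=\frac1N\sum_iT_i$, put
$$\mathcal X=\big([-W,W]\times[-W,2W]\big)^N,\qquad\mathcal R=\big\{T:\ \max_i|T_i-\bar T|\le\eta,\ \ 1-\eta\le\bar T\le\tfrac54\big\}.$$
The aim is to keep $T_k$ near $\mathcal R$ forever, since then $r_{i,k}\asymp\ell_k^{3/2}$. Call the state at time $k$ *regular* if $X_k\in\mathcal X$ and $\|z^\perp_{i,k-1}\|\le1$ for all $i$.

The recursion after $k_*$ does not depend on $m_0$, and neither do the constants below.

**Lemma 5.2.** Let $m$ be large. Suppose that the state at time $k_m$ is regular and $T_{k_m}\in\mathcal R$. Then, for $k_m\le k\le k_{m+1}$, the state is regular, $\|T_k-T_{k_m}\|\le C/m$, and
$$T_{i,k+1}-T_{i,k}=\frac{-q_i^\top f_{i,k}-\frac32\eta^4T_{i,k}}{\eta^4k\ell_k}+O(k^{-2}).\tag{5.3}$$

*Proof.* On $\mathcal R$ one has $0.9\le T_i\le1.3$. Thus, for $T\in\mathcal R\cup\{0\}$, the point $T_iq_i$ lies in $[-W,W]\times[-W,2W]$ at distance more than $W/3$ from the sides. For such $T$ and for $X\in\mathcal X$,
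$$\big|f_1^{(l)}-(T_1q_1-X_1)^{(l)}\big|\le W/5,\qquad l=1,2.\tag{5.4}$$
Hence $\operatorname{col}\{f_i\}$ points strictly inward on every face of $\mathcal X$. The same holds for $T$ near $\mathcal R$.

Now use induction on $k$. At a regular state with $T_k$ near $\mathcal R$, every storage coordinate is at least $c\ell_k^{3/2}$. By Lemma 3.2 c), the fusion term at a storage time then lies in $[0,k^{-2}]$. Therefore
$$\|z_{i,k}^\perp\|\le1-k^{-1}+k^{-2}\le1,\qquad r_{i,k}=r_{i,k-1}-\frac{\lambda_k\ell_k}kq_i^\top f_{i,k}+O(k^{-2}).$$
The second relation gives (5.3). The bound on $T_k-T_{k_m}$ follows because $1/(k\ell_k)$ sums to $O(1/m)$ over the window.

It remains to check that $X_{k+1}\in\mathcal X$. Let $y=v_{i,k-1}^{(l)}\le U\ell_k$, where $U\in\{W,2W\}$ is the corresponding upper side. By (3.1),
$$v_{i,k}^{(l)}\le y+\frac{\ell_k}kf_{i,k}^{(l)}+\bar\alpha k^{-\gamma}\big(1-G_k(y)\big).$$
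For large $k$, the right side is nondecreasing in $y$ when the other variables are fixed. At $y=U\ell_k$, Lemma 3.2 c) and the definition of $W$ bound it by
$$U\ell_k-c\ell_k/k+\bar\alpha/k\le U\ell_k.$$
The lower sides are handled symmetrically. ∎

### 5.2. The averaged drift

Start at time $k_m$ from a given state as in Lemma 5.2. Define a probability measure on $\mathcal X$ by
$$\pi_m(\cdot)=\frac1{t_m}\sum_{k_m\le k<k_{m+1}}\frac1k\,\mathbb P(X_k\in\cdot),\qquad t_m=\sum_{k_m\le k<k_{m+1}}\frac1k\sim2m.$$
Call $(T,\pi)$ a *limit pair* if $T_{k_m}\to T$ and $\pi_m\to\pi$ weakly along some sequence of indices $m\to\infty$ and starting states. By compactness, every such sequence has a subsequence that yields a limit pair.

For a limit pair, write $\langle\cdot\rangle$ for integration with respect to $\pi$. Put $f_i=f_i(X,T)$, $f=\sum_if_i$ and $S=\sum_iX_i$.

**Lemma 5.3.** Every limit pair satisfies the following.

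a) $\langle f\rangle=0$ and $\langle S^{(1)}f^{(2)}+S^{(2)}f^{(1)}\rangle=0$.

b) $\pi$-almost surely, $|X_1^{(1)}-\nu|\ge1-2\gamma$, and $\min\{X_i^{(l)},W\}$ does not depend on $i$, for $l=1,2$.

c) $\langle f_i^{(2)}\mathbb 1\{X_i^{(2)}>W\}\rangle\ge0$ for every $i$.

*Proof.* Sums over $k$ run through the window $[k_m,k_{m+1})$. On it, $\ell_k/m^2\to1$ and $T_k\to T$ uniformly.

a) The vector $\Sigma_k=\sum_iv_{i,k}$ is $O(m^2)$. Its increment is $\frac{\ell_k}k\sum_if_{i,k}+\zeta_k$, where $\zeta_k=\sum_i\chi_{i,k}^v$. At storage times, $\zeta_k=0$. At working times, symmetry of the gains shows that $\zeta_k$ has the single nonzero entry
$$k^{-\gamma}\sum_j\Big(\sum_{i\in\mathcal N_j}\alpha_{ij}\Big)\big(s_{j,k}-G_k(x_{j,k})\big).\tag{5.5}$$
Thus $\mathbb E_{k-1}\zeta_k=0$ and $\zeta_k^{(1)}\zeta_k^{(2)}=0$.

Summing the expected increments of $\Sigma_k$ and dividing by $m^2t_m$ gives the first identity. The conditional increment of $\Sigma_k^{(1)}\Sigma_k^{(2)}$ is
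$$\frac{\ell_k^2}k\big(S^{(1)}f^{(2)}+S^{(2)}f^{(1)}\big)(X_k,T_k)+O(\ell_k^2/k^2).$$
Taking expectations, summing and dividing by $m^4t_m$ gives the second.

b) Let $\sum'$ denote the sum over working times. At these times, (5.5) and Lemma 3.2 b) give $\mathbb E_{k-1}\|\zeta_k\|^2\ge c\,\Xi_k$. The conditional increment of $\|\Sigma_k\|^2$ is $\mathbb E_{k-1}\|\zeta_k\|^2+O(m^4/k)$. Hence $\sum'\mathbb E\,\Xi_k=O(m^5)$.

As in (3.3), the conditional increment of $\sum_i\|v_{i,k}\|^2$ is at most $-D_k+C\,\Xi_k+O(m^4/k)$ at working times. At storage times it is $O(m^4/k)$. Therefore
$${\sum}'\,\mathbb E(\Xi_k+D_k)=O(m^5).\tag{5.6}$$

Let $X^*\in\mathcal X$ violate b). Then there are a neighborhood $\mathcal U$ of $X^*$, an index $l\in\{1,2\}$ and $\varsigma>0$ such that, for large $k$,
$$X_k\in\mathcal U,\quad k\equiv l\pmod n\quad\Longrightarrow\quad\Xi_k+D_k\ge k^{-1+\varsigma}.\tag{5.7}$$
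If $|X_1^{*(1)}-\nu|<1-2\gamma$, this follows with $l=1$ from the lower bound on $g_k$ in Lemma 3.2 a).

Otherwise, by connectivity, $\min\{X_i^{*(l)},W\}\neq\min\{X_j^{*(l)},W\}$ for some $l$ and some edge $\{i,j\}$. The open interval between these two coordinates contains a nondegenerate compact subinterval of $(-W,W)\setminus\{0\}$. On this subinterval $||y|-\nu|<1-\gamma$, because $\nu\le1-\gamma$. Thus $g_k(y\ell_k)\ge\frac12k^{\gamma-1+2\varsigma}$ there for some $\varsigma>0$, and (5.7) follows from the definition of $D_k$.

By (5.6) and (5.7),
$$\sum_{k\equiv l\ (\mathrm{mod}\ n)}\frac1k\,\mathbb P(X_k\in\mathcal U)\le Cm^5k_m^{-\varsigma}\to0.$$
Since $\|X_{k+1}-X_k\|\to0$ uniformly, a smaller open neighborhood $\mathcal U'$ of $X^*$ satisfies $\pi_m(\mathcal U')\to0$. Hence $X^*$ is not in the support of $\pi$.

c) Let $h$ be a convex nondecreasing $C^2$ function that vanishes on $(-\infty,W]$. For large $k$, the map $y\mapsto y+\bar\alpha k^{-\gamma}(1-G_k(y))$ is nondecreasing. So (3.1) and (5.2) give
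$$\frac{v_{i,k}^{(2)}}{\ell_k}\le\max\{X_{i,k}^{(2)},W\}+\frac{f_{i,k}^{(2)}}k+\frac{\bar\alpha}{k\ell_k}.\tag{5.8}$$
Also $h(X_{i,k+1}^{(2)})\le h(v_{i,k}^{(2)}/\ell_k)$, and neither $h(y)$ nor $h'(y)$ changes when $y$ is replaced by $\max\{y,W\}$. Taylor's formula yields
$$h(X_{i,k+1}^{(2)})\le h(X_{i,k}^{(2)})+\frac1kh'(X_{i,k}^{(2)})f_{i,k}^{(2)}+O\Big(\frac1{k\ell_k}\Big).\tag{5.9}$$
Taking expectations, summing and dividing by $t_m$ gives $\langle h'(X_i^{(2)})f_i^{(2)}\rangle\ge0$. Finally, let $h'$ increase to the indicator of $(W,\infty)$. ∎

By (5.3), along the sequence defining a limit pair,
$$\frac{\eta^4m^2}{t_m}\,\mathbb E\big(T_{k_{m+1}}-T_{k_m}\big)\to\Phi,\qquad\text{where }\Phi_i=-q_i^\top\langle f_i\rangle-\tfrac32\eta^4T_i.\tag{5.10}$$

**Lemma 5.4.** If $\eta$ is small enough, depending only on $N$, $\nu$ and $\gamma$, then for every limit pair $\Phi$ points strictly into $\mathcal R$ across each face that contains $T$.

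*Proof.* In this proof the constants do not depend on $\eta$. Put $J_i=\langle f_i\rangle$ and $\bar\Phi=\frac1N\sum_i\Phi_i$. Since $\sum_iJ_i=0$,
$$N\bar\Phi=-\eta J_1^{(2)}-\tfrac32\eta^4N\bar T.\tag{5.11}$$

*The faces $T_i-\bar T=\pm\eta$.* The definition of $Q_i$ gives $J_i^{(2)}=O(\eta^2)$ for $i\ge2$, and hence also for $i=1$. By Lemma 5.3 b), all $X_i^{(1)}$ coincide. Since $f_1^{(1)}=\nu T_1-X_1^{(1)}+Kf_1^{(2)}$, every $i$ satisfies
$$J_i^{(1)}=\nu T_i-\langle X_1^{(1)}\rangle+O(\eta^2).$$
These numbers sum to zero, so $J_i^{(1)}=\nu(T_i-\bar T)+O(\eta^2)$. Thus
$$\Phi_i-\bar\Phi=-\nu^2(T_i-\bar T)+O(\eta^2),$$
which has the required sign.

*The face $\bar T=5/4$.* Here $T_1\ge6/5$, so (5.4) gives $f_1^{(2)}\ge0$ on $\{X_1^{(2)}\le W\}$. Together with Lemma 5.3 c), this yields $J_1^{(2)}\ge0$. Hence $\bar\Phi<0$ by (5.11).

*The face $\bar T=1-\eta$.* Here $1-2\eta\le T_i\le1$. Put $U=X_1^{(1)}-\nu$ and $Z=X_1^{(2)}-W$. For $i\ge2$, one has $f_i^{(2)}<0$ on $\{X_i^{(2)}>W\}$, so this set is null by Lemma 5.3 c). Part b) then gives $X_i^{(2)}=W-Z^-$. Consequently,
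$$f^{(1)}=-NU-K(KU+Z)+O(\eta),\qquad f^{(2)}=-(KU+Z)+O(\eta),$$
$$S^{(1)}-N\nu=NU,\qquad S^{(2)}-NW=Z-(N-1)Z^-.$$

The first identity in Lemma 5.3 a) gives $\langle U\rangle=O(\eta)$ and $\langle Z\rangle=O(\eta)$. It also allows constants to be subtracted from $S$ in the second identity, which then gives
$$NK\langle U^2\rangle\le C\langle|Z|\rangle+C\eta.$$
Now $\langle U^2\rangle\ge(1-2\gamma)^2>0$ and $\langle|Z|\rangle=2\langle Z^-\rangle+\langle Z\rangle$. Hence $\langle Z^-\rangle\ge c_0>0$ for small $\eta$, and
$$-J_1^{(2)}=\sum_{i\ge2}J_i^{(2)}=\eta^2\sum_{i\ge2}\big(\langle Z^-\rangle-W(1-T_i)\big)\ge\tfrac12c_0\eta^2.$$
By (5.11), $N\bar\Phi\ge\frac12c_0\eta^3-\frac32N\eta^4>0$. ∎

### 5.3. Proof of Theorem 5.1 for $\kappa=1$

*The initial phase.* For $k<k_*$, the working and storage parts are uncoupled. By induction, the storage coordinates stay above $c\ell_{k_*}^{3/2}$ and their fusion terms are at most $k_*^{-2}$. Hence $\|z_{i,k}^\perp\|\le1$, and $T_{k_*}\to(1,\dots,1)$ uniformly as $m_0\to\infty$.

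The working parts satisfy
$$\operatorname{col}\{v_{i,k}\}\in(\ell_{k_*}-1+k/k_*)\,\mathcal X,\qquad k<k_*.\tag{5.12}$$
Up to any fixed time, this holds for large $m_0$ because $v_{i,k}$ is bounded independently of $m_0$. Afterwards, the comparison at the end of Lemma 5.2 applies with $T=0$. At a side of the box, the outward fusion term is at most $C/k$ and the inward term is at least $c\ell_{k_*}/k$. So the state at time $k_*$ is regular.

*Confinement.* Write $\mathcal R=\bigcap_\psi\{\psi\le0\}$, using the finitely many affine functions $\psi$ in its definition. There is $\rho>0$ with the following property. For all large $m$ and all regular states with $T_{k_m}\in\mathcal R$ and $\psi(T_{k_m})\ge-\rho$,
$$\mathbb E\big[\psi(T_{k_{m+1}})-\psi(T_{k_m})\,\big|\,\text{state at }k_m\big]\le0.\tag{5.13}$$
Otherwise, compactness and (5.10) would give a limit pair with $\psi(T)=0$ and $\nabla\psi^\top\Phi\ge0$, contradicting Lemma 5.4. Decrease $\rho$ so that $\psi(1,\dots,1)\le-2\rho$ for every $\psi$. Then $\psi(T_{k_*})<-\rho$ for large $m_0$.

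Stop the sequences $\psi(T_{k_m})$, $m\ge m_0$, at the first index $m_1$ with $T_{k_{m_1}}\notin\mathcal R$. Their increments are $O(1/m)$. By Doob's inequality, with probability at least $1-C/m_0$ all their martingale parts stay in $[-\rho/4,\rho/4]$.

On this event $m_1=\infty$. To see this, suppose $\psi(T_{k_{m_1}})>0$, and consider the last earlier index at which $\psi<-\rho$. The next increment is at most $C/m_0$, and (5.13) applies to all later ones. Thus
$$\psi(T_{k_{m_1}})\le-\rho+C/m_0+\rho/2<0,$$
a contradiction.

By Lemma 5.2, on this event $r_{i,k}\asymp\ell_k^{3/2}$ and $v_{i,k}=O(\ell_k)$. Moreover, at every time $k$ all storage coordinates are at least $c(\ln\max\{k,k_*\})^{3/2}$.

*Removing the modification.* With probability at least $1-2N/k_*$, one has $|d_{i,k}|\le2\ln\max\{k,k_*\}$ for all $i$ and $k$. On the intersection of the two events, for large $m_0$, induction shows that Algorithm 3.1 itself produces $s_{i,k}=1$ at every storage time. It therefore coincides with the modified process, and every sensor transmits at least half of the time. Taking $m_0$ large completes the proof. ∎

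### 5.4. Proof of Theorem 5.1 for $\kappa<1$

The first term of (5.1) must now be weakened by the factor $k^{\kappa-1}$. Excitation is restored by tying $v$ to a copy held in the storage part.

Let $z\in\mathbb R^4$, $e_1=(3,3,4,4)^\top/\sqrt{50}$, and $e_i=(4,4,3,3)^\top/\sqrt{50}$ for $i\ge2$. Let $\Gamma$ have the columns $(1,-1,0,0)^\top/\sqrt2$ and $(0,0,1,-1)^\top/\sqrt2$. Put $v'=\Gamma^\top z$ for sensor 1 and $v'=-\Gamma^\top z$ for the others. Let $r=e_i^\top z$, and let $z^\perp$ be the component of $z$ orthogonal to $e_i$ and to the columns of $\Gamma$. Replace (5.1) by
$$\beta_i\|H_{i,k}\operatorname{col}\{v,z\}\|^2=k^{\kappa-1}(v-\lambda_krq_i)^\top Q_i(v-\lambda_krq_i)+\|v-v'\|^2+\|z^\perp\|^2.$$

These matrices converge. The last two terms vanish for both sensors 1 and 2 only if $z=r_1e_1+\Gamma v=r_2e_2-\Gamma v$, which forces $v=0$ and $z=0$. So Assumption 2.1 holds with $p=1$.

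Equation (5.3) is unchanged, and $z^\perp$ contracts by the factor $1-k^{-\kappa}$. Equation (5.2) gains the term $k^{-\kappa}(v'_{i,k-1}-v_{i,k-1})$, while
$$v'_{i,k}=v'_{i,k-1}+k^{-\kappa}(v_{i,k-1}-v'_{i,k-1})+O(k^{-2}).$$
Put $X'_{i,k}=v'_{i,k-1}/\ell_k$, and add $X_k'\in\mathcal X$ to the definition of regularity. Storage coordinates remain at least $c\ell_k^{3/2}$. Three points need checking.

1. *Lemma 5.2 and (5.12).* The new terms replace $v$ and $v'$ by convex combinations of the two, so they never point out of the box. The error in $v'$ is absorbed by the growth of the box. This growth is of order $1/k$ per step after $k_*$, and of order $1/k_*$ before.

2. *Lemma 5.3 a) and b).* Use $\Sigma_k=\sum_i(v_{i,k}+v'_{i,k})$, whose increments are as before up to $O(k^{-2})$. Use the energy $\sum_i(\|v_{i,k}\|^2+\|v'_{i,k}\|^2)$, which has the additional dissipation $k^{-\kappa}\sum_i\|v_{i,k-1}-v'_{i,k-1}\|^2$. This gives (5.6), hence b), and also
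$$\sum_k\frac1k\,\mathbb E\|X_k-X_k'\|^2\le Cm^5k_m^{\kappa-1}\to0.$$
Thus $\Sigma_{k-1}/\ell_k$ may be replaced by $2\sum_iX_{i,k}$ in the limit, and a) follows.

3. *Lemma 5.3 c).* Let $y=\max\{X_{i,k}^{(2)},W\}$ and $y'=\max\{X_{i,k}'^{(2)},W\}$. By monotonicity, (5.8) holds with the extra term $k^{-\kappa}(y'-y)$, and
$$v_{i,k}'^{(2)}/\ell_k\le y'+k^{-\kappa}(y-y')+O(k^{-2}).$$
By convexity, the two extra terms do not increase $h(y)+h(y')$. They change the coefficient $h'$ by $O(k^{-\kappa})$. Hence (5.9) holds for the function $h(X_i^{(2)})+h(X_i'^{(2)})$, with the same drift term.

Lemma 5.4 and Subsection 5.3 use only these facts, so they apply unchanged. ∎

### 5.5. Step-sizes that are too small

**Theorem 5.5.** If $\nu+\gamma>1$, there is an admissible problem with $n=1$ and constant matrices on which the algorithm fails to converge to $\theta$ with positive probability.

*Proof.* Take $\theta=0$, $w_{i,k}=0$, $H_{1,k}=1$, and $H_{i,k}=0$ for $i\ge2$. Consider the trajectory with $s_{j,1}=1$ and $s_{j,k}=0$ for all $j$ and $k\ge2$. Every finite part of it has positive probability.

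After a time that does not depend on the initial estimates, each step multiplies every estimate by a factor in $[1/2,1]$. Choose $\hat\theta_{2,0}$ so large that the estimate of sensor 2 is still positive at that time. The trajectory is bounded by some $R$, so the factors of sensor 2 are $1-O(k^{-\nu-\gamma})$. Its estimate therefore decreases to a limit $2\varepsilon>0$.

Condition on following this trajectory up to a large time. Until some estimate exceeds $R+\varepsilon$ in absolute value, Lemma 3.2 d) gives $\mathbb E_{k-1}|\chi_{i,k}|\le Ck^{-\nu-\gamma}$. By Markov's inequality, with conditional probability at least $1/2$ the absolute values of all these later fusion terms sum to less than $\varepsilon$. The innovation only shrinks the estimates. Hence $R+\varepsilon$ is never exceeded, and $\hat\theta_{2,k}\ge\varepsilon$ from then on. ∎

## 6. The limit on the communication cost

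**Theorem 6.1.** If $\nu<1$, then $B_{ij}(k)\asymp k^{-\nu}$ almost surely on the event $\{\sup_kV_k<\infty\}$.

*Proof.* On this event, Lemma 3.2 d) shows that the conditional probability of a transmission at time $k$ is of order $k^{-\nu}$. By Lemma A.1 b), the number of transmissions up to time $k$ is of order $k^{1-\nu}$. ∎

**Theorem 6.2.** Fix a connected graph with $N\ge2$, positive gains, $b>0$, $\kappa\in(1/2,1]$ and $\nu,\gamma>0$. Algorithm 3.1 converges to $\theta$ almost surely for every admissible problem if and only if
$$\tfrac12\le\gamma\le1-\nu.$$
In that case $B_{ij}(k)\asymp k^{-\nu}$ almost surely. Thus the lowest average data rate compatible with this guarantee is of order $k^{-1/2}$, and it is attained at $\nu=\gamma=1/2$.

*Proof.* The stated condition implies (4.1), so sufficiency follows from Theorem 4.4 i). Necessity follows from Theorem 5.5 if $\nu+\gamma>1$, and from Theorem 5.1 if $\nu+\gamma\le1$ and $\gamma<1/2$. The data rate is given by Theorem 6.1. ∎

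*Remark 6.3.* Take $\kappa=1$, $\gamma=1-\nu$, and gains large enough that $a\ge2$. Theorems 4.4 and 6.1 give, almost surely and for every $\tau>0$,
$$\|\hat\theta_{i,k}-\theta\|=O\Big(\sqrt{(\ln k)^{1+\tau}/k^{1-\nu}}\Big),\qquad B_{ij}(k)\asymp k^{-\nu}.$$
For $0<\nu\le1/2$ this holds for all admissible problems. For $1/2<\nu<1$ it holds for matrices with finitely many directions, and for all admissible problems under the expanding truncation. The powers of $k$ agree with those obtained in [5] for $\nu<1/2$ and in [12] with a known compact set.

*Remark 6.4.* Let $1/2<\nu<1$ and $\gamma=1-\nu$. The matrices in Theorem 5.1 converge, and by Theorem 4.4 ii) the algorithm converges almost surely when they are replaced by their limits. So in this range a vanishing perturbation of the measurement matrices can destroy global convergence. The example uses distant initial estimates and large constants, and is not a statement about typical finite runs.

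## 7. Conclusion

For polynomial step-sizes with common exponents and trigger parameters, the exponent $1/2$ is the exact limit of the data rate guarantee for the SC algorithm. Beyond it, bounded trajectories still converge under suitable step-sizes, but rectified dithering noise can drive the estimates to infinity. Finitely many measurement directions, or an expanding truncation, rule this out.

Three questions remain open: the smallest dimension in which divergence occurs, the exact region when links use different exponents, and the location of the barrier for other dither distributions.

## Appendix A. Lemmas

**Lemma A.1.** a) (Robbins and Siegmund [10].) Let $V_k\ge0$ be adapted, and let $a_k,b_k\ge0$ be predictable, with $\mathbb E_{k-1}V_k\le V_{k-1}+a_k-b_k$. Almost surely on $\{\sum_ka_k<\infty\}$, the sequence $V_k$ has a finite limit and $\sum_kb_k<\infty$.

b) (Lévy; see [13, Section 12.15].) Let $E_k$ be adapted events and $p_k=\mathbb E_{k-1}\mathbb 1_{E_k}$. Almost surely on $\{\sum_kp_k=\infty\}$, one has $\sum_{t\le k}\mathbb 1_{E_t}\big/\sum_{t\le k}p_t\to1$.

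The next lemma is a Lyapunov form of the boundedness theorem of [1, 8]. A proof is included because uniformity in the offsets is needed.

**Lemma A.2.** Let $\mathcal H$ be a finite set of unit vectors in $\mathbb R^d$. There is a convex function $\Lambda$ with $\|y\|^2\le\Lambda(y)\le\|y\|^2+C$ that does not increase under orthogonal projection onto any hyperplane $\{h^\top y=o\}$ with $h\in\mathcal H$ and $|o|\le1$.

*Proof.* Let $U$ range over the subspaces spanned by subsets of $\mathcal H$, including $\{0\}$, and let $P_U$ be the orthogonal projector onto $U$. By finiteness, there is $C_0$ such that
$$\|P_{U+\mathbb Rh}y\|^2\le C_0\big(\|P_Uy\|^2+(h^\top y)^2\big)$$
for all $U$, $h\in\mathcal H$ and $y$. Put $\varrho_0=0$, $\varrho_{j+1}=\varrho_j+C_0(\varrho_j+1)+1$, and
$$\Lambda(y)=\max_U\big\{\|y-P_Uy\|^2+\varrho_{\dim U}\big\}.$$
This function is convex and satisfies the stated bounds.

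Let $y'$ be the projection of $y$ onto one of the hyperplanes, and let $U$ attain the maximum at $y'$. Comparison with $\{0\}$ gives $\|P_Uy'\|^2\le\varrho_{\dim U}$. If $h\notin U$, then
$$\|P_{U+\mathbb Rh}y'\|^2\le C_0(\varrho_{\dim U}+1)<\varrho_{\dim U+1}-\varrho_{\dim U},$$
so $U+\mathbb Rh$ would give a larger value. Hence $h\in U$. Therefore $y'-P_Uy'=y-P_Uy$, and $\Lambda(y')\le\Lambda(y)$. ∎
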